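# The Sample Complexity of Binary Stable Embeddings with Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary $\epsilon$-stable embedding represents unit vectors by bit strings whose Hamming distances reproduce their angles to within $\epsilon$. Liu, Gomes, Tiwari and Scarlett showed that $O\big(\frac{k}{\epsilon^2}\log\frac{Lr}{\epsilon}\big)$ Gaussian 1-bit measurements give such an embedding for any $L$-Lipschitz generative model on a $k$-dimensional ball of radius $r$, and asked for a matching lower bound. We show that the minimax sample complexity over all measurement matrices is
$$\frac{k\log(Lr)}{\epsilon^2}\,\min\Big\{1,\ \big((Lr)^k\epsilon\big)^{\frac1{k+1}}\Big\},$$
up to a factor $\epsilon^{o(1)}$ that is uniform in the model parameters. When $(Lr)^k\ge\epsilon^{-3}$, this expression is tight up to absolute constants, and Gaussian matrices are optimal even among nonlinear encoders. For fixed $k$ and $Lr$, Gaussian matrices are polynomially suboptimal, and the exact exponent of $1/\epsilon$ is $2-\frac1{k+1}$. The main step is a Fourier-analytic lower bound showing that $N$ arcs can force nearly $N^2$ hyperplanes.

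## I. Introduction

In 1-bit compressive sensing (CS) [2], a unit vector $\mathbf x$ is observed through $\mathrm{sign}(\mathbf A\mathbf x)$. Robustness to corrupted bits is commonly obtained from the *binary $\epsilon$-stable embedding* (B$\epsilon$SE) property [3]. It requires the fraction of measurements separating two signals to equal their normalized angle up to $\epsilon$.

Liu *et al.* [1] studied this property for signals in the range of a Lipschitz generative model [4]. For noiseless recovery, they gave upper and lower bounds that both scale roughly as $1/\epsilon$. For the B$\epsilon$SE property, they gave an upper bound scaling roughly as $1/\epsilon^2$, and left the lower bound as an open problem.

In this paper, we determine the optimal rate. The answer depends on how $(Lr)^k$, roughly the number of well-separated signals that the model can produce, compares with $1/\epsilon$. Above this threshold, the exponent $2$ is correct. Below it, a matrix designed for the model does better.

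### A. Related Work

**Random embeddings:** The B$\epsilon$SE property was established for sparse vectors in [3] and for general sets in [5]. The estimates for Gaussian matrices were sharpened in [6]–[9]. The lower bounds in [8], [9] concern random hyperplanes only.

**Designed embeddings:** Building on Beck's discrepancy bounds, Bilyk and Lacey [10] showed that the $k$-dimensional sphere needs $\epsilon^{-2+2/(k+1)}$ hyperplanes for fixed $k$, up to logarithms. More generally, set systems with shatter exponent $d$ have $\epsilon$-approximations of size about $\epsilon^{-2+2/(d+1)}$ [11]. This does not apply here, since a Lipschitz condition gives no bound on the shatter exponent that is independent of the ambient dimension.

**Lower bounds:** Yi, Caramanis and Price [12] showed that data-dependent Hamming embeddings of $N$ points can require $\Omega\big(\frac{\log N}{\epsilon^2\log(1/\epsilon)}\big)$ bits. The counting arguments of Larsen and Nelson [13] and of Alon and Klartag [14] avoid the factor $\log(1/\epsilon)$. All of these need $N\gtrsim\epsilon^{-2}$. For generative priors, lower bounds are known for linear recovery [15], [16] and for 1-bit recovery [1], [17], [18], but these do not address embeddings.

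### B. Contributions

- In Section II-A, we show that a designed matrix improves the bound of [1] by the factor $((Lr)^k\epsilon)^{1/(k+1)}$ whenever this is below one.
- In Section II-B, we prove a lower bound for all matrices that matches this up to a subpolynomial factor. This is our main technical contribution.
- In Section II-C, we adapt the argument of [13] to arbitrary encoders. This gives the rate up to constants when $(Lr)^k\ge\epsilon^{-3}$.
- In Section III, we show that the same rates govern the noisy recovery guarantee of [1].

### C. Notation

We write $\mathcal S^{n-1}$ for the unit sphere and $B_2^k(r)$ for the Euclidean ball. The geodesic distance is $d_S(\mathbf x,\mathbf s)=\frac1\pi\arccos\langle\mathbf x,\mathbf s\rangle\le\frac12\|\mathbf x-\mathbf s\|_2$, and $d_H$ is the normalized Hamming distance. We set $\mathrm{sign}(0)=1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

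A *model* is an $L$-Lipschitz map $G:B_2^k(r)\to\mathcal S^{n-1}$, with $n$ arbitrary. We put
$$\Lambda=Lr,\qquad \ell=\log(1/\epsilon),$$
and assume throughout that $\Lambda$ and $1/\epsilon$ exceed a sufficiently large absolute constant. By the volume bound, the range of a model has a $\delta$-net of size at most $(1+2\Lambda/\delta)^k$.

Let $\mu=\mathcal N(\mathbf 0,\mathbf I_n)$, and let $\nu$ be the empirical distribution of the rows of $\mathbf A$. We write $\mu f$ and $\nu f$ for expectations. Let $f_{\mathbf x,\mathbf s}(\mathbf a)$ be the indicator of $\mathrm{sign}\langle\mathbf a,\mathbf x\rangle\ne\mathrm{sign}\langle\mathbf a,\mathbf s\rangle$. Then
$$\mu f_{\mathbf x,\mathbf s}=d_S(\mathbf x,\mathbf s),\qquad \nu f_{\mathbf x,\mathbf s}=d_H(\mathrm{sign}(\mathbf A\mathbf x),\mathrm{sign}(\mathbf A\mathbf s)),\tag{1}$$
$$|f_{\mathbf x,\mathbf s}-f_{\mathbf x',\mathbf s'}|\le f_{\mathbf x,\mathbf x'}+f_{\mathbf s,\mathbf s'}.\tag{2}$$

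Finally, define $P(\mathbf y)=(1,\mathbf y)/\|(1,\mathbf y)\|_2$. This map does not increase lengths, so
$$d_S(P(\mathbf y),P(\mathbf y'))\le\|\mathbf y-\mathbf y'\|_2/\pi.\tag{3}$$

## II. Minimax Sample Complexity

**Definition 1.** A map $\Phi:T\to\{-1,1\}^m$ is a B$\epsilon$SE for $T\subseteq\mathcal S^{n-1}$ if
$$|d_H(\Phi(\mathbf x),\Phi(\mathbf s))-d_S(\mathbf x,\mathbf s)|\le\epsilon\quad\text{for all }\mathbf x,\mathbf s\in T.$$
A matrix $\mathbf A$ is a B$\epsilon$SE if $\mathbf x\mapsto\mathrm{sign}(\mathbf A\mathbf x)$ is one.

Let $m^*$ be the least integer such that the range of every model has a B$\epsilon$SE matrix with at most $m^*$ rows. The matrix may depend on the model. Let $m^\circ\le m^*$ be the corresponding quantity for arbitrary maps $\Phi$. Define
$$\rho_*=\min\big\{1,(\Lambda^k\epsilon)^{1/(k+1)}\big\}.$$

**Theorem 1.** *For every $k\ge1$,*
$$e^{-C\sqrt{\ell\log\ell}}\cdot\rho_*\frac{k\log\Lambda}{\epsilon^2}\ \le\ m^*\ \le\ C\ell\cdot\rho_*\frac{k\log\Lambda}{\epsilon^2}.\tag{4}$$
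*Moreover, if $\Lambda^k\ge\epsilon^{-3}$, then both $m^*$ and $m^\circ$ are $\Theta\big(\frac{k\log\Lambda}{\epsilon^2}\big)$.*

**Remark 1.** For fixed $k$ and $\Lambda$, Theorem 1 gives
$$m^*=\epsilon^{-2+\frac1{k+1}+o(1)}.$$
For example, the hardest curves of a given length need $\epsilon^{-3/2+o(1)}$ measurements, whereas a great circle needs $\Theta(1/\epsilon)$. A Gaussian matrix needs $\Omega(\epsilon^{-2})$ rows to succeed with high probability on even two orthogonal points.

**Remark 2.** The exponent is not what a parameter count suggests. Pairs of signals have $2k$ parameters, and formally taking $d=2k$ in [11] would give $2-\frac2{2k+1}$. The lower bound in (4) rules this out.

### A. Upper Bounds

We first record that the factor $\log(1/\epsilon)$ in [1, Theorem 3] is unnecessary. The proof, in Appendix A, is a standard chaining argument. See [6], [7] for analogous results on other signal classes.

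**Theorem 2.** *Let $\mathbf A$ have i.i.d. $\mathcal N(0,1)$ entries and $m\ge Ck\epsilon^{-2}\log\Lambda$ rows. For any model, $\mathbf A$ is a B$\epsilon$SE for its range with probability at least $1-e^{-c\epsilon^2m}$.*

Below the threshold $\Lambda^k=1/\epsilon$, fewer rows suffice.

**Theorem 3.** *If $\Lambda^k\epsilon\le1$, then the range of every model has a B$\epsilon$SE matrix with*
$$m\le C\rho_*\frac{k}{\epsilon^2}\log\frac{\Lambda}{\epsilon}.$$

The proof is in Appendix B. We split $f_{\mathbf x,\mathbf s}$ into a coarse part, determined by a net at scale $\rho_*$, and a remainder. There are only $(\rho_*/\epsilon)^2$ coarse parts, so their errors can be balanced deliberately. The remainders are numerous, but each has variance $O(\rho_*)$. The following lemma handles both kinds of function at once.

**Lemma 1.** *Let $0<\epsilon\le\rho\le1$ and $H\ge1$. Let $\mathcal F_0,\mathcal F_1$ be families of measurable $\{0,1\}$-valued functions such that*
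$$|\mathcal F_0|\le(\rho/\epsilon)^2,\qquad|\mathcal F_0|+|\mathcal F_1|\le e^H,\qquad\mu f\le4\rho\ \text{ for all }f\in\mathcal F_1.$$
*Then there are $m\le C\rho H/\epsilon^2$ points whose empirical distribution $\nu$ satisfies $|\nu f-\mu f|\le\epsilon$ for all $f\in\mathcal F_0\cup\mathcal F_1$.*

### B. Lower Bound for Arbitrary Matrices

**Theorem 4.** *For every integer $p\ge2$, there is a model with $n=2p+2$ for which every B$\epsilon$SE matrix has*
$$m\ge p^{-Cp}\rho_*\,\epsilon^{-2+4/p}.$$

The hard model traces many short curves. We use two lemmas, proved in Appendices C and D.

**Lemma 2.** *Let $\Gamma_1,\Gamma_2,\ldots$ be finitely or countably many curves on $\mathcal S^{n-1}$, $n\ge2$, starting at a common point. Suppose that $\Gamma_j$ has length at most $\lambda_j>0$, and that $\sum_j(16\lambda_j)^k\le\Lambda^k$. Then there is a model whose range contains every $\Gamma_j$ and every $-\Gamma_j$.*

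**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $p\ge2$ be an integer, and let $\rho\le1$ satisfy $\rho/\epsilon\ge p^{C_0p}$. Then there are at most $\rho/\epsilon$ curves on $\mathcal S^{2p+1}$, starting at $P(\mathbf 0)$ and of length at most $4\rho$ each, such that every B$\epsilon$SE matrix for their union has*
$$m\ge p^{-Cp}\rho\,\epsilon^{-2+4/p}.$$

*Proof of Theorem 4.* Take $\rho=\rho_*/64$. If $\rho/\epsilon\ge p^{C_0p}$, apply Lemma 3 and then Lemma 2. The latter is permitted because $(\rho/\epsilon)(64\rho)^k\le\rho_*^{k+1}/\epsilon\le\Lambda^k$. Otherwise, $\rho_*\ge\sqrt\epsilon$ gives $\epsilon^{-2}\le p^{Cp}$, and the claim follows from $m\ge1$. ∎

The model in Theorem 4 depends on $\epsilon$. This dependence can be removed.

**Corollary 1.** *Fix $k$, $\Lambda$ and $\alpha\in(0,1)$. There is a single model, with $n=O(1/\alpha)$, for which every B$\epsilon$SE matrix has $m\ge\epsilon^{-2+\frac1{k+1}+\alpha}$ for all sufficiently small $\epsilon$.*

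*Proof.* Take $p=\lceil5/\alpha\rceil$. For every sufficiently large $i$, apply Lemma 3 with
$$\epsilon_i=2^{-i},\qquad\rho_i=\tfrac1{64}\big(\Lambda^k\epsilon_i/(2i^2)\big)^{1/(k+1)}.$$
Since $\sum_i(\rho_i/\epsilon_i)(64\rho_i)^k\le\Lambda^k$, Lemma 2 gives one model containing all of these curves. For $\epsilon\in(\epsilon_{i+1},\epsilon_i]$, use the $i$-th family. ∎

#### Proof Outline for Lemma 3

1. We take parallel segments of length $2\rho$, with offsets proportional to $(\mathbf u,\mathbf 0)$ and $(\mathbf 0,\mathbf v)$. Here $\mathbf u$ and $\mathbf v$ range over a box of $N\approx\rho/\epsilon$ integer points in $\mathbb R^p$.
2. A hyperplane of slope $\mathbf b\in\mathbb R^{2p}$ meets these segments at positions that are affine in the offset. Distances between two segments therefore reveal the Fourier coefficient of the slope distribution at frequency $(\mathbf u,\mathbf v)$. In this way, $2N$ segments control $N^2$ coefficients.
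3. Hyperplanes nearly parallel to the segments do not obey this description. We show that they are rare, and that each contributes only a bounded amount to any bounded test function.
4. A distribution with far fewer than $N^2$ atoms cannot imitate a smooth density on all of these frequencies. Hence nearly $N^2$ rows must cross the segments. Only an $O(\rho)$ fraction of the rows may do so, which gives $m\gtrsim N^2/\rho$.

### C. Lower Bound for Arbitrary Encoders

**Theorem 5.** *Let $\rho_\circ=\min\{1,(\Lambda^k\epsilon^2)^{1/(k+2)}\}$. Then $m^\circ\ge c\rho_\circ\epsilon^{-2}/\ell$. If $\Lambda^k\ge\epsilon^{-3}$, then $m^\circ\ge ck\epsilon^{-2}\log\Lambda$.*

The proof, in Appendix E, places the point configurations of [13] in a spherical cap of suitable radius.

### D. Proof of Theorem 1

If $\rho_*=1$, the upper bound in (4) follows from Theorem 2. Otherwise it follows from Theorem 3, since $\log(\Lambda/\epsilon)\le2\ell\log\Lambda$.

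If $\Lambda^k\ge\epsilon^{-3}$, the remaining claims follow from Theorems 2 and 5. If $\Lambda^k<\epsilon^{-3}$, then $k\log\Lambda\le3\ell$, and the lower bound follows from Theorem 4 with $p=\lceil\sqrt{\ell/\log\ell}\,\rceil$. ∎

## III. Implications for Noisy 1-bit CS

The B$\epsilon$SE property is used in [1, Corollary 3] to obtain the following guarantee. For all $\mathbf x,\hat{\mathbf x}$ in the range of the model and every observed string $\mathbf y\in\{-1,1\}^m$,
$$d_S(\mathbf x,\hat{\mathbf x})\le\epsilon+d_H(\Phi(\mathbf x),\mathbf y)+d_H(\Phi(\hat{\mathbf x}),\mathbf y).\tag{5}$$
Although (5) uses only one side of the embedding inequality, it is no cheaper to attain.

**Corollary 2.** *Theorem 1 remains true if $m^*$ and $m^\circ$ are defined using (5) in place of the B$\epsilon$SE property.*

*Proof.* A B$\epsilon$SE satisfies (5) by the triangle inequality. Conversely, taking $\mathbf y=\Phi(\hat{\mathbf x})$ in (5) gives $d_H\ge d_S-\epsilon$ for all pairs.

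The three pairwise distances among any three binary strings sum to at most $2$. Hence, if $\mathbf x$, $\mathbf s$ and $-\mathbf s$ lie in the range, then
$$d_H(\Phi(\mathbf x),\Phi(\mathbf s))\le2-\big(1-d_S(\mathbf x,\mathbf s)-\epsilon\big)-(1-\epsilon)=d_S(\mathbf x,\mathbf s)+2\epsilon.$$
For a model from Lemma 2, the map $\Phi$ is therefore a $2\epsilon$-stable embedding of $\bigcup_j\Gamma_j$. This is all that the proofs of Theorems 4 and 5 use, and replacing $\epsilon$ by $2\epsilon$ only changes constants. ∎

**Remark 3.** The unit coefficients in (5) matter. If the Hamming terms may be multiplied by a large constant, then $O\big(\frac k\epsilon\log\frac\Lambda{\epsilon^2}\big)$ measurements suffice by [1, Theorem 1].

## IV. Conclusion

We have determined the number of 1-bit measurements needed to stably embed a Lipschitz generative model. The rate is exact up to constants when $(Lr)^k\ge\epsilon^{-3}$, and up to a subpolynomial factor otherwise.

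Two gaps remain. We do not know whether the subpolynomial loss in (4) is necessary. For nonlinear encoders with $k$ and $Lr$ fixed, our bounds only place the exponent between $2-\frac2{k+2}$ and $2-\frac1{k+1}$. We have also not treated the analogous question for sparse vectors, which is mentioned in [1].

## Appendix A: Proof of Theorem 2 (Gaussian Upper Bound)

We use [1, Corollary 2], which states the following. If $m\ge C\frac k\epsilon\log\frac\Lambda{\epsilon^2}$, then with probability at least $1-e^{-c\epsilon m}$, all $\mathbf x,\mathbf s$ in the range with $\|\mathbf x-\mathbf s\|_2\le\epsilon$ satisfy $\nu f_{\mathbf x,\mathbf s}\le C\epsilon$. Our assumption on $m$ implies this hypothesis.

For $0\le i\le I=\lceil\log_2(1/\epsilon)\rceil$, take a $2^{-i}$-net of the range of size at most $(3\cdot2^i\Lambda)^k$. Let $\mathbf x_i$ be a point of this net nearest to $\mathbf x$. Then
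$$f_{\mathbf x_I,\mathbf s_I}=f_{\mathbf x_0,\mathbf s_0}+\sum_{i=1}^I\big(f_{\mathbf x_i,\mathbf s_i}-f_{\mathbf x_{i-1},\mathbf s_{i-1}}\big).$$
By (1) and (2), the term at level $i$ is bounded by $1$ in absolute value and has second moment at most $C2^{-i}$. It ranges over at most $e^{C(i+1)k\log\Lambda}\le e^{(i+1)\epsilon^2m}$ functions.

By Bernstein's inequality, each such function $h$ satisfies
$$|\nu h-\mu h|\le C\Big(\epsilon\sqrt{(i+1)2^{-i}}+(i+1)\epsilon^2\Big)$$
except with probability $2e^{-2(i+1)\epsilon^2m}$. Take a union bound and sum over $i$. With probability at least $1-e^{-c\epsilon^2m}$, we have $|(\nu-\mu)f_{\mathbf x_I,\mathbf s_I}|\le C\epsilon$ for all $\mathbf x,\mathbf s$.

The cited corollary and (2) extend this bound to $f_{\mathbf x,\mathbf s}$. Rescaling $\epsilon$ completes the proof. ∎

## Appendix B: Proof of Theorem 3 (Designed Upper Bound)

### A. Proof of Lemma 1

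We use repeated halving, as in [11], together with the following theorem. The device of appending coordinate vectors to the vectors being balanced also appears in [20].

**Lemma 4** (Banaszczyk [19])**.** *Let $\mathcal K\subset\mathbb R^d$ be a convex body of standard Gaussian measure at least $\frac12$. For any vectors $\mathbf v_1,\dots,\mathbf v_m$ of Euclidean norm at most $1$, there are signs $\chi_i$ such that $\sum_i\chi_i\mathbf v_i\in C\mathcal K$.*

Let $m_0=\lceil C_1\rho H/\epsilon^2\rceil$, with $C_1$ a large constant. By the law of large numbers, for some $J$ there are $2^Jm_0$ points on which all errors $|\nu f-\mu f|$ are at most $\epsilon/2$. We halve this list $J$ times.

Suppose that the current list is $\mathbf a_1,\dots,\mathbf a_{2m}$, where $m=2^jm_0$, and that all of its errors are at most $\epsilon$. Define $\Delta(f)\in\mathbb R^m$ by
$$\Delta_i(f)=f(\mathbf a_{2i})-f(\mathbf a_{2i-1}).$$
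For $f\in\mathcal F_1$, we have $\|\Delta(f)\|_2^2\le2m(4\rho+\epsilon)\le10\rho m$. The vectors
$$\mathbf v_i=\Big(\mathbf e_i,\ \tfrac\epsilon\rho\big(\Delta_i(f)\big)_{f\in\mathcal F_0}\Big)\in\mathbb R^m\times\mathbb R^{\mathcal F_0}$$
have norm at most $\sqrt2$.

Let $\mathcal K$ consist of the pairs $(\boldsymbol\xi,\boldsymbol\zeta)$ satisfying
$$|\zeta_f|\le3\sqrt H\quad(f\in\mathcal F_0),\qquad|\langle\boldsymbol\xi,\Delta(f)\rangle|\le3\sqrt H\,\|\Delta(f)\|_2\quad(f\in\mathcal F_1).$$
Its Gaussian measure is at least $1-2e^He^{-9H/2}>\frac12$. Apply Lemma 4 to the vectors $\mathbf v_i/\sqrt2$ and the intersection of $\mathcal K$ with a large ball.

Keep $\mathbf a_{2i}$ if $\chi_i=1$, and keep $\mathbf a_{2i-1}$ otherwise. The empirical mean of each $f$ changes by
$$\frac{|\langle\boldsymbol\chi,\Delta(f)\rangle|}{2m}\le C\sqrt H\Big(\frac{\rho}{\epsilon m}+\sqrt{\frac\rho m}\Big)\le\frac{C\epsilon}{\sqrt{C_1}}\,2^{-j/2}.$$
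For large $C_1$, these bounds sum over $j\ge0$ to at most $\epsilon/2$. The errors therefore stay at most $\epsilon$ until $m_0$ points remain. ∎

### B. Choice of the Function Families

Let $\rho=\rho_*\ge\epsilon$. The range has a $3\rho$-net $\mathcal N_0$ with
$$|\mathcal N_0|\le\Big(1+\frac{2\Lambda}{3\rho}\Big)^k\le(\Lambda/\rho)^k=\rho/\epsilon.$$
Write $\bar{\mathbf x}$ for a point of $\mathcal N_0$ nearest to $\mathbf x$, and let $\mathcal F_0=\{f_{\mathbf x,\mathbf s}:\mathbf x,\mathbf s\in\mathcal N_0\}$.

Next, let $\mathcal Z$ be a $\delta$-net of $B_2^k(r)$, with $\delta=\epsilon/(L\sqrt k)$ and $|\mathcal Z|\le(3\Lambda\sqrt k/\epsilon)^k$. The assumption $\Lambda^k\epsilon\le1$ gives $k\le\ell$, so $\log|\mathcal Z|\le Ck\log(\Lambda/\epsilon)$.

For $\mathbf z\in\mathcal Z$, let $\Pi_{\mathbf z}$ be the orthogonal projection onto $G(\mathbf z)^\perp$. Define
$$W_{\mathbf z}(\mathbf a)=\sup_{\|\mathbf z'-\mathbf z\|_2\le\delta}|\langle\mathbf a,\Pi_{\mathbf z}G(\mathbf z')\rangle|,\qquad h_{\mathbf z}(\mathbf a)=\mathbf 1\big\{|\langle\mathbf a,G(\mathbf z)\rangle|\le2W_{\mathbf z}(\mathbf a)\big\},$$
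where $\mathbf z'$ ranges over the domain of $G$. For these $\mathbf z'$, we have $\langle G(\mathbf z),G(\mathbf z')\rangle\ge\frac12$, and hence
$$f_{G(\mathbf z),G(\mathbf z')}\le h_{\mathbf z}.\tag{6}$$

Under $\mu$, the process $\mathbf z'\mapsto\langle\mathbf a,\Pi_{\mathbf z}G(\mathbf z')\rangle$ vanishes at $\mathbf z$. Its increments have standard deviation at most $L\|\mathbf z'-\mathbf z''\|_2$. The Sudakov–Fernique inequality gives $\mu W_{\mathbf z}\le2L\delta\sqrt k=2\epsilon$. Since $W_{\mathbf z}$ is independent of the standard normal variable $\langle\mathbf a,G(\mathbf z)\rangle$, we obtain $\mu h_{\mathbf z}\le4\epsilon$.

Let $\mathcal F_1$ consist of all the $h_{\mathbf z}$, together with the positive and negative parts of $f_{\mathbf x,\mathbf s}-f_{\bar{\mathbf x},\bar{\mathbf s}}$ for $\mathbf x,\mathbf s\in G(\mathcal Z)$. By (1) and (2), every member has mean at most $4\rho$. Thus Lemma 1 applies with $H=Ck\log(\Lambda/\epsilon)$. Take the resulting points as the rows of $\mathbf A$.

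For $\mathbf x,\mathbf s\in G(\mathcal Z)$, we get $|(\nu-\mu)f_{\mathbf x,\mathbf s}|\le3\epsilon$. By (2) and (6), passing to an arbitrary pair in the range adds at most $2(5\epsilon+4\epsilon)$. Running the argument with $\epsilon/21$ in place of $\epsilon$ proves Theorem 3. ∎

## Appendix C: Proof of Lemma 2 (Choice of Generative Model)

Let $\mathbf o$ be the common starting point. Parametrize $\Gamma_j$ as a $1$-Lipschitz map on $[0,\lambda_j]$ with $\Gamma_j(0)=\mathbf o$. Order the curves so that $\lambda_j$ is nonincreasing.

Begin with a map that depends only on the first latent coordinate. It equals $\mathbf o$ when this coordinate is at least $r/4$, and $-\mathbf o$ when it is at most $-r/4$. In between, it follows half of a great circle at speed $2\pi/r\le L$.

Choose centers $\mathbf z_j$ successively in the ball of radius $r/8$ about $\frac r2\mathbf e_1$, subject to $\|\mathbf z_j-\mathbf z_i\|_2>2\lambda_i/L$ for all $i<j$. This is possible by comparing volumes, since $\sum_{i<j}(2\lambda_i/L)^k<(r/8)^k$.

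The balls of radius $\lambda_j/L\le r/16$ about these centers are disjoint, and lie in the region where the map equals $\mathbf o$. On the $j$-th ball and its reflection, redefine
$$G(\mathbf z)=\Gamma_j\big(\lambda_j-L\|\mathbf z-\mathbf z_j\|_2\big),\qquad G(-\mathbf z)=-G(\mathbf z).$$
Each new piece is $L$-Lipschitz and agrees with the previous map on its boundary. As the domain is convex, each modification preserves the Lipschitz constant, and so does the pointwise limit. ∎

## Appendix D: Proof of Lemma 3 (Fourier-Analytic Lower Bound)

### A. Choice of Curves

Let $c_0$ be a small absolute constant, fixed below. Set
$$q=\Big\lfloor\tfrac16(\rho/\epsilon)^{1/p}\Big\rfloor,\qquad\gamma=\frac{c_0}p,\qquad\kappa=\frac{\gamma^2}{2pq},\qquad Q=\{-q,\dots,q\}^p.$$
If $C_0$ is large enough, then $q\ge8p$ and $\epsilon\le\gamma\rho$.

For $t\in\mathbb R$ and $\mathbf y\in\mathbb R^{2p}$, write $\mathbf x(t,\mathbf y)=P(\rho t,\rho\mathbf y)$. Let $\mathcal W=(Q\times\{\mathbf 0\})\cup(\{\mathbf 0\}\times Q)$. We use

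- the arcs $\{\mathbf x(t,\kappa\mathbf w):|t|\le1\}$ for $\mathbf w\in\mathcal W$;
- the points $\mathbf x(\pm2,\mathbf 0)$, and $\mathbf x(0,\pm2\gamma\mathbf e_j)$ for $1\le j\le2p$.

Join $P(\mathbf 0)$ by a geodesic to each point and to one end of each arc. Since $\|\kappa\mathbf w\|_2\le1$, the resulting curves have length at most $4\rho$. Their number is at most
$$2(2q+1)^p+4p+2\le4(3q)^p\le(6q)^p\le\rho/\epsilon.$$

Let $\mathbf A$ be a B$\epsilon$SE for their union. For a row $\mathbf a=(a_0,a_1,\mathbf a')$ with $a_1\neq0$, define its intercept and slope by
$$\tau=-\frac{a_0}{\rho a_1},\qquad\mathbf b=(\mathbf b_1,\mathbf b_2)=-\frac{\mathbf a'}{a_1}\in\mathbb R^p\times\mathbb R^p.$$
Then
$$\mathrm{sign}\langle\mathbf a,\mathbf x(t,\mathbf y)\rangle=\mathrm{sign}\big(a_1(t-\tau-\langle\mathbf b,\mathbf y\rangle)\big).\tag{7}$$
All functions of $(\tau,\mathbf b)$ below, including indicators, are defined to be zero when $a_1=0$.

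A row with $|\tau|<2$ separates the two points $\mathbf x(\pm2,\mathbf 0)$. A row with $|\tau|<2\gamma|b_j|$ separates the two points $\mathbf x(0,\pm2\gamma\mathbf e_j)$. By (1), (3) and $\epsilon\le\gamma\rho$, both $\sigma=\mu$ and $\sigma=\nu$ therefore satisfy
$$\sigma\{|\tau|<2\}\le3\rho,\qquad\sigma\{|\tau|<2\gamma|b_j|\}\le3\gamma\rho\quad(1\le j\le2p).\tag{8}$$

### B. From Distances to Crossing Positions

Let $\psi:\mathbb R\to\mathbb C$ be smooth and supported in $[-1,1]$. By (7),
$$\int\psi'(t)\,\mathrm{sign}\langle\mathbf a,\mathbf x(t,\kappa\mathbf w)\rangle\,dt=-2\,\mathrm{sign}(a_1)\,\psi(\tau+\kappa\langle\mathbf b,\mathbf w\rangle).$$
Both sides vanish if $a_1=0$.

Multiply this identity by its complex conjugate for a second offset $\mathbf w'$. The factors $\mathrm{sign}(a_1)$ cancel. The product of the signs at two points $\mathbf x,\mathbf s$ is $1-2f_{\mathbf x,\mathbf s}$, whose means under $\nu$ and $\mu$ differ by at most $2\epsilon$. Hence, for all $\mathbf w,\mathbf w'\in\mathcal W$,
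$$\Big|(\nu-\mu)\Big[\psi(\tau+\kappa\langle\mathbf b,\mathbf w\rangle)\,\overline{\psi(\tau+\kappa\langle\mathbf b,\mathbf w'\rangle)}\Big]\Big|\le\frac\epsilon2\|\psi'\|_{L^1}^2.\tag{9}$$

### C. From Crossing Positions to Slopes

Fix a smooth even function $g:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-\frac12,\frac12]$. Write $e(t)=e^{2\pi it}$ and $g(t)=\int\hat g(s)e(st)\,ds$. Then $\hat g$ is real, and $\int(1+|s|)|\hat g(s)|\,ds\le C$.

**Lemma 5.** *Suppose that*
$$F(\mathbf b)=\sum_{\mathbf u,\mathbf v\in Q}\hat F(\mathbf u,\mathbf v)\,e\big(\langle\mathbf b_1,\mathbf u\rangle+\langle\mathbf b_2,\mathbf v\rangle\big)$$
*takes values in $[0,1]$. If $c_0$ is small enough, then*
$$\big|(\nu-\mu)[g(\tau)^2F(\mathbf b)]\big|\le\frac\rho{20}+\frac{C\epsilon}{\kappa^2}\|\hat F\|_1.\tag{10}$$

*Proof.* Put $\psi(t)=g(t)e(t/\kappa)$, so that $\|\psi'\|_{L^1}\le C/\kappa$. Define
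$$Z=\sum_{\mathbf u,\mathbf v\in Q}\hat F(\mathbf u,\mathbf v)\,\psi(\tau+\kappa\langle\mathbf b_1,\mathbf u\rangle)\,\overline{\psi(\tau-\kappa\langle\mathbf b_2,\mathbf v\rangle)}.$$
Applying (9) with $\mathbf w=(\mathbf u,\mathbf 0)$ and $\mathbf w'=(\mathbf 0,-\mathbf v)$ gives
$$|(\nu-\mu)Z|\le C\epsilon\kappa^{-2}\|\hat F\|_1.$$

It remains to bound $R=|Z-g(\tau)^2F(\mathbf b)|$. Substituting the Fourier representation of $g$, we find
$$Z=\iint\hat g(s)\hat g(s')\,e\big((s-s')\tau\big)\,F\big((1+\kappa s)\mathbf b_1,(1+\kappa s')\mathbf b_2\big)\,ds\,ds'.$$
If the last factor is replaced by $F(\mathbf b)$, the integral becomes $g(\tau)^2F(\mathbf b)$. Bernstein's inequality for trigonometric polynomials gives $|\partial_jF|\le2\pi q$ for each $j$. Together with $0\le F\le1$, this yields
$$R\le C\min\{1,q\kappa\|\mathbf b\|_1\}\le C\min\{1,\gamma^2\|\mathbf b\|_\infty\}.$$

Moreover, the support of $g$ implies that $R=0$ unless $|\tau|\le1+\gamma^2\|\mathbf b\|_\infty$. When $R\ne0$, there are thus two cases.

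- If $\|\mathbf b\|_\infty\le1/\gamma$, then $R\le C\gamma$ and $|\tau|<2$.
- If $\|\mathbf b\|_\infty=|b_j|>1/\gamma$, then $R\le C$ and $|\tau|<2\gamma|b_j|$.

By (8), we conclude that $\nu R+\mu R\le Cp\gamma\rho=Cc_0\rho$, with $C$ independent of $c_0$. This is at most $\rho/20$ for small $c_0$. ∎

### D. A Test Function that Detects the Rows

We now apply a Fejér kernel argument, in the spirit of the classical lower bounds for exponential sums [21].

Under $\mu$, the variable $\rho\tau$ is standard Cauchy, so
$$\mu[g(\tau)^2]\ge\tfrac2\pi\arctan(\rho/2)\ge\rho/4.$$
Apply (9) with $\psi=g$ and $\mathbf w=\mathbf w'=\mathbf 0$. Since $\epsilon\le\gamma\rho$, for small $c_0$ we obtain
$$\nu[g(\tau)^2]\ge\rho/5.\tag{11}$$

Call a row *active* if $g(\tau)\ne0$, and let $M$ be the number of active rows. By (8),
$$M\le3\rho m.\tag{12}$$

Let $\delta=2p/q\le\frac14$. In the torus $(\mathbb R/\mathbb Z)^{2p}$, let $\Omega$ be the union of the cubes $\mathbf b+[-\delta,\delta]^{2p}$ over the slopes of the active rows. Its volume satisfies
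$$|\Omega|\le M(4p/q)^{2p}.$$

Let $K$ be the Fejér kernel of degree $q$. It is nonnegative, has integral one, and satisfies $K(t)\le1/(4qt^2)$ for $|t|\le\frac12$. Define
$$F=\mathbf 1_\Omega*K^{\otimes2p}.$$
This function satisfies the hypotheses of Lemma 5. We need three estimates.

*The empirical mean is large.* The mass of $K$ outside $[-\delta,\delta]$ is at most $1/(2q\delta)=1/(4p)$. Hence $K^{\otimes2p}$ has mass at least $\frac12$ on $[-\delta,\delta]^{2p}$, and $F(\mathbf b)\ge\frac12$ for every active row. By (11),
$$\nu[g(\tau)^2F(\mathbf b)]\ge\rho/10.\tag{13}$$

*The Gaussian mean is small.* Under $\mu$, and given $(a_0,a_1)$, the coordinates of $\mathbf b$ are independent $\mathcal N(0,a_1^{-2})$ variables. The sum of a unimodal density over a translate of $\mathbb Z$ is at most one plus its maximum. Each coordinate therefore has density at most $1+|a_1|$ modulo one. Since $\int F=|\Omega|$,
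$$\begin{aligned}\mu[g(\tau)^2F(\mathbf b)]&\le|\Omega|\;\mathbb E\big[\mathbf 1\{|a_0|\le\rho|a_1|\}(1+|a_1|)^{2p}\big]\\&\le\rho|\Omega|\;\mathbb E(1+|a_1|)^{2p+1}\ \le\ p^{Cp}\rho Mq^{-2p}.\end{aligned}\tag{14}$$

*The Fourier coefficients have small sum.* We have $\int F^2\le\int F=|\Omega|$. By Cauchy–Schwarz and Parseval,
$$\|\hat F\|_1\le(2q+1)^p|\Omega|^{1/2}\le(12p)^p\sqrt M.\tag{15}$$

Substitute (13)–(15) into (10), and use $\kappa^{-2}\le Cp^6q^2$. This gives
$$\frac\rho{20}\le p^{Cp}\big(\rho Mq^{-2p}+\epsilon q^2\sqrt M\big).$$
Since $\frac1{12}(\rho/\epsilon)^{1/p}\le q\le(\rho/\epsilon)^{1/p}$, it follows that
$$M\ge p^{-Cp}\min\big\{q^{2p},\ (\rho/\epsilon)^2q^{-4}\big\}\ge p^{-Cp}(\rho/\epsilon)^{2-4/p}.$$
Finally, (12) and $\rho\le1$ give $m\ge p^{-Cp}\rho\,\epsilon^{-2+4/p}$. ∎

## Appendix E: Proof of Theorem 5 (Lower Bound for Arbitrary Encoders)

Let $\rho\le1$ be such that $s=\lfloor(\rho/(13\epsilon))^2\rfloor\ge1$. Let $N\ge2s$ be an integer with $2N\le(\Lambda/(16\rho))^k$. We claim that
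$$m^\circ\ge\frac{s\log(N/s)}{2\rho\log(e/\rho)}.\tag{16}$$

For any $s$-element subsets $S_1,\dots,S_N$ of $\{1,\dots,N\}$, consider the points
$$\mathbf o=P(\mathbf 0),\qquad\mathbf x_i=P(\rho\mathbf e_i),\qquad\mathbf y_j=P\big(\rho\mathbf 1_{S_j}/\sqrt s\big)\qquad(1\le i,j\le N).$$
By Lemma 2, they lie in the range of a model. They therefore have a B$\epsilon$SE $\Phi$ with at most $m^\circ$ bits.

A direct calculation gives
$$\|\mathbf x_i-\mathbf y_j\|_2^2=\frac{2\rho^2}{1+\rho^2}\Big(1-\frac{\mathbf 1\{i\in S_j\}}{\sqrt s}\Big).$$
The two possible Euclidean distances differ by at least $\rho/(2\sqrt s)$. The corresponding geodesic distances thus differ by at least $\rho/(2\pi\sqrt s)>2\epsilon$. Consequently, $S_j$ consists of exactly the $s$ indices $i$ for which $\Phi(\mathbf x_i)$ is closest to $\Phi(\mathbf y_j)$.

For each of the $2N$ points $\mathbf x_i,\mathbf y_j$, record the set of coordinates in which its codeword differs from $\Phi(\mathbf o)$. These records determine all unnormalized Hamming distances, and hence all the $S_j$.

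By (3), each record is a subset of $\{1,\dots,m^\circ\}$ of size at most $(\rho/\pi+\epsilon)m^\circ\le\rho m^\circ$. There are at most $(e/\rho)^{\rho m^\circ}$ such subsets. Therefore
$$(e/\rho)^{2N\rho m^\circ}\ge\binom Ns^N\ge(N/s)^{sN},$$
which proves (16).

For the first claim of the theorem, take $\rho=\rho_\circ/16$ and $N=2s$. Since $\rho_\circ\ge\epsilon^{2/3}$, we have $s\ge1$ and $\log(e/\rho)\le C\ell$. Also $2N\le(\rho_\circ/\epsilon)^2\le(\Lambda/\rho_\circ)^k$. Thus (16) gives $m^\circ\ge c\rho_\circ\epsilon^{-2}/\ell$.

For the second claim, take $\rho=1$ and $N=\lfloor\frac12(\Lambda/16)^k\rfloor\ge\Lambda^{5k/6}$. Since $s\le\epsilon^{-2}\le\Lambda^{2k/3}$, we have $N/s\ge\Lambda^{k/6}\ge2$. Thus (16) gives $m^\circ\ge ck\epsilon^{-2}\log\Lambda$. ∎

## References

[1] Z. Liu, S. Gomes, A. Tiwari, and J. Scarlett, "Sample complexity bounds for 1-bit compressive sensing and binary stable embeddings with generative priors," *ICML*, 2020. arXiv:2002.01697.

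[2] P. Boufounos and R. Baraniuk, "1-bit compressive sensing," *CISS*, 2008.

[3] L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

[4] A. Bora, A. Jalal, E. Price, and A. Dimakis, "Compressed sensing using generative models," *ICML*, 2017.

[5] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, 2014.

[6] S. Oymak and B. Recht, "Near-optimal bounds for binary embeddings of arbitrary sets," arXiv:1512.04433.

[7] D. Bilyk and M. Lacey, "Random tessellations, restricted isometric embeddings, and one bit sensing," arXiv:1512.06697.

[8] S. Dirksen, S. Mendelson, and A. Stollenwerk, "Sharp estimates on random hyperplane tessellations," *SIAM J. Math. Data Sci.*, 2022.

[9] S. Dirksen and N. Strachan, "A resolution of the Gaussian hyperplane tessellation conjecture on the sphere," arXiv:2508.05194.

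[10] D. Bilyk and M. Lacey, "One bit sensing, discrepancy, and Stolarsky principle," arXiv:1511.08452.

[11] J. Matoušek, E. Welzl, and L. Wernisch, "Discrepancy and approximations for bounded VC-dimension," *Combinatorica*, 1993.

[12] X. Yi, C. Caramanis, and E. Price, "Binary embedding: Fundamental limits and fast algorithm," *ICML*, 2015. arXiv:1502.05746.

[13] K. G. Larsen and J. Nelson, "Optimality of the Johnson–Lindenstrauss lemma," *FOCS*, 2017.

[14] N. Alon and B. Klartag, "Optimal compression of approximate inner products and dimension reduction," *FOCS*, 2017.

[15] Z. Liu and J. Scarlett, "Information-theoretic lower bounds for compressive sensing with generative models," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[16] A. Kamath, S. Karmalkar, and E. Price, "Lower bounds for compressed sensing with generative models," arXiv:1912.02938.

[17] S. Qiu, X. Wei, and Z. Yang, "Robust one-bit recovery via ReLU generative networks: Near-optimal statistical rate and global landscape analysis," *ICML*, 2020.

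[18] J. Ma, Y. Wu, and Z. Liu, "Recovery guarantees for posterior sampling of one-bit compressed sensing," arXiv:2610.11834.

[19] W. Banaszczyk, "Balancing vectors and Gaussian measures of $n$-dimensional convex bodies," *Random Struct. Algorithms*, 1998.

[20] C. Harshaw, F. Sävje, D. Spielman, and P. Zhang, "Balancing covariates in randomized experiments with the Gram–Schmidt walk design," *J. Amer. Statist. Assoc.*, 2024.

[21] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*, AMS, 1994.
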